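# Exact dilute law for the tensile strength of a plastic bar with random cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** A von Mises bar in plane strain is loaded in uniaxial tension. It contains connected cuts or voids of common transverse width $w$ and bounded length, centred at the points of a Poisson process of intensity $\rho$ away from its boundary. It is proved that, when the size of the bar tends to infinity and then $\rho w^2$ tends to zero, the relative loss of strength is asymptotic to $\kappa(\rho w^2)^{2/3}$. The constant $\kappa$ does not depend on the shapes of the defects. It is the value of a scalar convex problem in which each family of slip lines is helped by the mean shear of the other. It is strictly greater than the constant $\gamma$ of the shortest path model, and at most $2\gamma$.

**Key words** yield design, limit analysis, random cuts, porous media, stochastic homogenization, convex duality

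## 1 Introduction

The static problem of yield design studied in this paper is

$$\lambda_L^*=\sup\big\{\lambda:\ \psi-\lambda\psi_0\in H_0^2(\Omega_L),\ \ g(D^2\psi)\le1\text{ a.e.},\ \ \nabla\psi\text{ is constant on each }D_z\big\},\tag{1}$$

where

$$\Omega_L=\{|x+y|<L,\ |x-y|<L\},\qquad \psi_0=\tfrac12(x-y)^2,\qquad g(D^2\psi)=\big[\psi_{xy}^2+\tfrac14(\psi_{yy}-\psi_{xx})^2\big]^{1/2}.$$

Here $\psi$ is the Airy function of a plane strain stress field, in units of the shear strength $c$. The coordinate axes are at $45^\circ$ to the axis of the bar. The first condition says that the ends carry the uniform traction $2c\lambda$ and that the lateral faces are free. The second is the von Mises condition; by the Calderón–Zygmund inequality it makes $\psi$ continuously differentiable. The third says that the defects $D_z$ are free of traction.

Two assumptions are made.

A1: the centres $z$ are those points of a Poisson process $\Pi$ of intensity $\rho$ which lie in $\Omega_{L-\sqrt L}$.

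A2: $D_z$ is a compact connected subset of the rectangle centred at $z$ with width $w$ across the bar and length $Bw$ along it. It touches both sides of this rectangle that are parallel to the axis of the bar.

The sound margin in A1 prevents local collapse under the loaded ends. Subject to A2, the shapes are arbitrary and may vary from one defect to another.

**Theorem.** *Let $\kappa$ be the constant defined in (4), and assume A1 and A2. For every $\delta>0$ and $B$ there is $\rho_0>0$ such that, if $0<\rho w^2<\rho_0$, then almost surely, for all sufficiently large $L$,*

$$\Big|\frac{1-\lambda_L^*}{(\rho w^2)^{2/3}}-\kappa\Big|\le\delta .\tag{2}$$

*Moreover $1.15<\gamma<\kappa\le2\gamma<5.14$, where $\gamma$ is the shortest path constant (5).*

Turgeman and Guessab (2001) computed a static bound for the bar with two cuts of Andersen *et al.* (1998). They used the strength of the uncut bar as an a priori estimate, and pointed to plasticity homogenization as a further field of application. Formula (2) gives the first correction to that estimate when the cuts are many and small.

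The literature on this correction contains several competing laws. The criterion of Gurson (1977) is linear in the porosity. The second-order estimates of Ponte Castañeda (2002) predict the exponent $2/3$ in plane shear, and computations support a nonanalytic dependence (Pastor and Ponte Castañeda 2002; Idiart *et al.* 2009). The usual explanation is that one slip line follows a shortest path through the voids (Roux and François 1991; Willot 2015). The order of the correction for such scalar path problems is studied by Basdevant *et al.* (2024). None of these works determines the leading term for the tensor problem (1). The inequality $\kappa>\gamma$ shows that the shortest path picture gives the wrong coefficient.

Sections 2 and 3 study the scalar problem which defines $\kappa$, and its dual. Sections 4 and 5 turn their solutions into kinematic and static fields. In both cases the two slip families are coupled by a product of two oscillating functions. Section 6 removes the rare regions where the static construction fails, and Sect. 7 compares $\kappa$ with $\gamma$.

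Several tools are borrowed. The cost in (3) is a variant of that of Benamou and Brenier (2000). Superadditive cell values, and the use of their saturation, come from Dal Maso and Modica (1986) and Armstrong and Smart (2016). Subsolutions of random Hamilton–Jacobi equations were obtained by duality by Kosygina *et al.* (2006). Section 6 uses a renormalization of the kind common in percolation, and ends with the contraction towards the Slater point $\psi=0$ used by Turgeman and Guessab (2001).

## 2 The scalar problem

Throughout, $\mu$ and $\vartheta$ are smooth, even, nonnegative functions, nonincreasing on $[0,\infty)$. The function $\mu$ has integral one and support in $[-1,1]$, and $\mu_t=t^{-1}\mu(\cdot/t)$. The function $\vartheta$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Functions chosen in terms of a random configuration are chosen measurably.

Let $Z$ be a Poisson process of unit intensity, let $Q=(0,T)^2$, and let $n$ be the number of points of $Z\cap Q$. Let $f_r$ be the length measure on the segments $\{x_z\}\times[y_z-r,y_z+r]$, $z\in Z\cap Q$, restricted to $Q$. A function $U\in C_c^\infty(Q)$ is called admissible if $m:=1+U_y\ge0$. We put

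$$J_r(U)=\int m\,df_r-\mathcal C(U),\qquad \mathcal C(U)=\frac12\int_Q(1+m)v^2,\qquad v=\frac{U_x}{1+m}.\tag{3}$$

The functional $J_r$ is concave. Its first term is called the gain. Mechanically, $m$ is the shear rate of one slip family, and the added $1$ is the mean shear rate of the other. We define

$$G_r=\sup_UJ_r(U),\qquad G=\lim_{r\downarrow0}G_r,\qquad\kappa=\sup_T\frac{\mathbb E\,G}{T^2}.\tag{4}$$

Since $\int_0^Tm\,dy=T$, each point contributes at most $T$ to the gain. Hence $0\le G_r\le nT$, and only functions with $\mathcal C(U)\le nT$ need be considered. The value $G$ is superadditive over disjoint squares, so the last supremum in (4) is also the limit as $T\to\infty$.

For a path $y(x)$ from $(0,0)$ to $(T,0)$, let $n(y)$ be the number of points of $Z$ on it and let $A(y)=\frac12\int y'^2$ be its action. The shortest path constant is

$$\gamma=\sup_T T^{-1}\,\mathbb E\max_y\,[n(y)-A(y)].\tag{5}$$

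This supremum is again a limit. Up to sign, $\gamma$ is the shape constant of Bakhtin *et al.* (2014).

**Proposition 1.** *We have $\kappa\le2\gamma$ and $\gamma<2.57$.*

*Proof.* Let $U$ be admissible and put $u=y+U/2$. The level curve $u=t$ joins $(0,t)$ to $(T,t)$. Let $A(t)$ be its action and $n_r(t)$ the number of segments it meets. Then

$$\int_0^TA(t)\,dt=\tfrac12\,\mathcal C(U),\qquad\int_0^Tn_r(t)\,dt=\int u_y\,df_r\ge\tfrac12\int m\,df_r .$$

Thus $J_r(U)\le2\int_0^T(n_r-A)\,dt$. We maximize over the path for each $t$, let $r\to0$ and take expectations. This gives $\mathbb EG\le2\gamma T^2$.

Consider now a polygonal path from the origin through $j$ points of $Z$, with last abscissa $x_j$ and action $A$. Give it the weight $\exp2(j-A-\Gamma x_j)$. The expected total weight of these paths is $\sum_j\big(e^2\pi/(4\sqrt2\,\Gamma^{3/2})\big)^j$, which is finite for $\Gamma=2.565$. Jensen's inequality gives $\gamma\le2.565$. ∎

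A configuration is called $\Delta$-regular if its abscissas are at least $\Delta$ apart and its points are at least $\Delta$ from $\partial Q$. In that case, for $h\le\Delta/10$, there is a smooth nondecreasing map $X$ of $[0,T]$ onto itself which equals $x_z$ on each interval $|x-x_z|\le2h$ and satisfies $X'\le1+Ch/\Delta$. The function $U(X(x),y)$ has the same gain as $U$. It is *frozen*, in the sense that

$$U_x=0\quad\text{for }|x-x_z|\le2h,\tag{6}$$

and its cost is at most $(1+Ch/\Delta)\,\mathcal C(U)$.

**Proposition 2.** *Let $\delta>0$ and $r=T^{-14}$. For all large integers $T$,*

$$\mathbb P\big(G_r>(\kappa+\delta)T^2\big)\le\exp(-T^{1/11}).$$

*Proof.* We first bound the mean. Take $\Delta=T^{-7}$ and $h=T^{-10}$. On a $\Delta$-regular configuration, freeze $U$ and let $r'<r$. For each $z$, move all but an arbitrarily small part of the mass of $m(x_z,\cdot)$ in $[y_z-r,y_z+r]$ into $[y_z-r',y_z+r']$. This is done by adding to $U$ a term $\vartheta((x-x_z)/h)\,b_z(y)$, with $|b_z|\le T$ and $b_z$ supported in the first interval. Admissibility is preserved by convexity. By (6), the added cost is at most $CrT^2/h$ per point. Hence

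$$G_r\le G+CnTh/\Delta+CnrT^2/h\le G+CnT^{-2}.$$

Regularity fails with probability $O(T^{-4})$, and $G_r\le nT$ always. It follows that $\mathbb EG_r\le\kappa T^2+CT$.

Next let $N=T^{1/10}$, and empty every unit cell of $Q$ containing more than $N$ points. With probability at least $1-T^2e^{-N}$ this changes nothing. For a bump function $\zeta(y)$ we have $\partial_x\int\zeta m\,dy=-\int\zeta'U_x\,dy$. The gain at one point is therefore at most $C\int(m+|U_x|)$, the integral being over a fixed enlargement of its cell. Summing and using the Cauchy–Schwarz inequality,

$$\int m\,df_r\le CN\big(T^2+T\,\mathcal C(U)^{1/2}\big).$$

If $J_r(U)\ge0$, the gain is consequently at most $CN^2T^2$. The points of one cell contribute at most $NT$ to it. So if $G_r^{(i)}$ is the value with cell $i$ emptied,

$$\sum_i\big(G_r-G_r^{(i)}\big)^2\le CN^3T^3 .$$

We apply Theorem 6.7 of Boucheron *et al.* (2013). It states that if $F$ is a function of independent variables, $F_i$ is its infimum over the $i$th variable, and $\sum(F-F_i)^2\le\sigma^2$, then $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/2\sigma^2}$. With $t=\delta T^2/2$ the bound is $\exp(-\delta^2T^{7/10}/C)$. ∎

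**A nearly optimal random field.** Given $\eta>0$, choose an integer $T_0$ with $\mathbb EG>(\kappa-\eta)T_0^2$ on $(0,T_0)^2$. Then choose $n_0$ large and $\Delta$ small. We reject configurations that have more than $n_0$ points or are not $\Delta$-regular. For these we put $U=0$ and ignore their points.

For the other configurations, given any small enough $h$ and any $r\le\Delta/4$, we take a near maximizer of $J_r$ and freeze it. We average this choice with its image under the symmetry which reflects the configuration and sends $U(x,y)$ to $-U(x,T_0-y)$. Finally we also reject the configurations for which the $C^4$ norm of $U$ exceeds a large constant, depending on $h$ and $r$. Since $G_r\ge G$ and $J_r$ is concave, the resulting field satisfies (6) and

$$\mathbb EJ_r(U)\ge(\kappa-2\eta)T_0^2,\qquad\mathcal C(U)\le2n_0T_0,\qquad\mathbb E\!\int v\,dy=\mathbb E\!\int U_x\,dy=0\ \text{ for each }x.\tag{7}$$

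## 3 A dual solution with compact support

For a given $T$ put

$$r=T^{-14},\qquad\tau=T^{-30},\qquad f_z=\mu_\tau(x-x_z)\,\vartheta\big(4(y-y_z)/r\big).$$

**Proposition 3.** *Let $\delta>0$ be small and let $Q^\circ=(\delta T,(1-\delta)T)^2$. For every sufficiently large multiple $T$ of an integer depending on $\delta$, there are numbers $\Gamma,\Theta\ge0$ with $\Gamma+\Theta\le\kappa+\delta$ and the following property. With probability at least $1-\exp(-T^{1/12})$, there is $W\in C_c^\infty(Q)$ with $\|W\|_{C^4}\le T^C$ and*

$$W_x+\Gamma\ge\tfrac12W_y^2+(1-\delta)\sum_{z\in Z\cap Q^\circ}f_z,\qquad\tfrac12\int W_y^2\le\Theta T^2.\tag{8}$$

*Proof.* *Duality.* On $C_0(Q)^2$ consider the convex functional

$$\Phi(k,j)=-\int(1+k)\,df_r+\frac12\int\frac{j^2}{2+k}\quad\text{if }k\ge-1,\qquad\Phi=+\infty\quad\text{otherwise}.$$

It is continuous at $0$, which is Slater's hypothesis. Its infimum over the pairs $(U_y,U_x)$ is $-G_r$. By the Hahn–Banach theorem there are finite measures $\alpha,\beta$ such that $\alpha(U_y)=\beta(U_x)$ for all $U\in C_c^\infty(Q)$, and

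$$\beta(j)-\alpha(k)\le\Phi(k,j)+G_r\quad\text{for all }(k,j).$$

The first property means that $(\alpha,\beta)=\nabla\omega$ for some $\omega\in BV(Q)$. Maximizing the second in $j$ shows that $\beta\in L^2$ and

$$G_r\ge f_r(Q)+\int\beta^2-\big(\alpha-f_r-\tfrac12\beta^2\big)(k).$$

Taking $k$ large and positive, and then letting $k\downarrow-1$, we obtain

$$\alpha\ge f_r+\tfrac12\beta^2,\qquad\alpha(Q)+\tfrac12\int\beta^2\le G_r.\tag{9}$$

*The function $\omega$ is nearly affine.* Let $K$ be a large integer and let $\eta$ be small. Take $T$ to be a multiple of $KT_0$. Tile $Q$ by squares $Q'$ of side $T_0$, each carrying the field $U$ of (7). Integrating the first inequality of (9) against $m$ gives

$$\alpha(Q')+\tfrac12\int_{Q'}\beta^2-J_r(U)\ \ge\ \tfrac12\int_{Q'}(1+m)(\beta-v)^2.\tag{10}$$

Put $J_0=\mathbb EJ_r(U)/T_0^2$ and $\Theta_0=\mathbb E\int_{Q'}v^2/(2T_0^2)$. Divide $Q$ into $K^2$ equal squares. The variables $J_r(U)$, $\int_{Q'}v$ and $\int_{Q'}v^2$ are independent from tile to tile, and bounded independently of $r$. Hoeffding's inequality and Proposition 2 show that, with the stated probability:

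- $G_r\le(\kappa+\eta)T^2$;
- on each of the $K^2$ squares, the means per unit area of $J_r(U)$, $v$ and $v^2/2$ are within $\eta$ of $J_0$, $0$ and $\Theta_0$.

Then $|J_0-\kappa|\le2\eta$. The left sides of (10), together with the mass of $\alpha$ on the interfaces, add up to at most $4\eta T^2$. In particular $\int(\beta-v)^2\le8\eta T^2$, and $\Theta_0\le C$.

It follows that on each of the $K^2$ squares the means of $\beta$, $\beta^2/2$ and $\alpha$ are respectively $0$, $\Theta_0$ and $\Gamma_0:=J_0-\Theta_0$, up to errors which tend to zero with $\eta$ at fixed $K$.

Rescaled to the unit square, $(\omega-\Gamma_0x)/T$ has bounded variation. Its gradient tends to zero in distributions as $\eta\to0$ and then $K\to\infty$. By compactness in $BV$, for any $\delta'>0$ we can choose $K$ and $\eta$ so that, after subtracting a constant from $\omega$,

$$\|\omega-\Gamma_0x\|_{L^1(Q)}\le\delta'T^3.$$

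*Localization.* Let $\tilde\omega$ be the convolution of $\omega$ with $\mu_\tau(x)\mu_{r/2}(y)$. Away from $\partial Q$, Jensen's inequality gives $\tilde\omega_x\ge\frac12\tilde\omega_y^2+\sum f_z$. Along a line of slope at most one in absolute value, $d\tilde\omega/dx$ is therefore at least $-1/2$. We compare the value at a point with the averages over the forward and backward cones of height $\delta'^{1/3}T$. For small $\delta'$ this gives

$$|\tilde\omega-\Gamma_0x|\le C\delta'^{1/3}T\le\delta^3T$$

at distance at least $\delta T/2$ from $\partial Q$.

Let $\zeta$ be a cutoff supported in that region, equal to one within distance one of $Q^\circ$, with $|\nabla\zeta|\le C/(\delta T)$. Put $W=(1-\delta)\zeta(\tilde\omega-\Gamma_0x)$. Then

$$W_x=(1-\delta)\zeta(\tilde\omega_x-\Gamma_0)+O(\delta^2),\qquad W_y^2\le(1-\delta)\zeta\tilde\omega_y^2+O(\delta^3).$$

So (8) holds with $\Gamma=\max(\Gamma_0,0)+\delta/2$ and $\Theta=\Theta_0+\delta/4$. Since $\alpha\ge0$, the negative part of $\Gamma_0$ tends to zero with $\eta$, and hence $\Gamma+\Theta\le\kappa+\delta$. The bound on the derivatives follows from the scales of the mollifiers. ∎

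## 4 Kinematic bound

We choose the unit of length so that $w=1/\sqrt2$. A change of unit only multiplies the margin in A1 by a constant, which plays no role below. The rectangle of A2 then has width one in the variable $x-y$. Define $H$, $\ell$ and $Y$ by

$$\rho\ell H=1,\qquad\ell=4H^2,\qquad Y=H^{11/10};\qquad\text{thus }\ \ell^{-1}=(\rho w^2)^{2/3}.\tag{11}$$

The map $(x,y)\mapsto(x/\ell,y/H)$ sends $\Pi$ to a process of unit intensity. If $\Phi$ is a field built from that process, we write $\Phi^a(x,y)=\Phi(x/\ell,y/H)$. The field $\Phi^b$ is built in the same way with $x$ and $y$ exchanged.

Let $M_y^t$ be convolution in $y$ with $\mu_t$. Let $I_y^t$ be convolution in $y$ with the odd kernel $k_t$, supported in $[-t,t]$, for which $\partial_yI_y^t=1-M_y^t$. It satisfies $|k_t|\le\min(1,t\mu_t)$. The same notation is used in $x$, and the superscript is omitted when $t=Y$. We put $\bar\Phi^a=M_y\Phi^a$ and $\bar\Phi^b=M_x\Phi^b$.

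If $\Phi$ and $\Psi$ have $C^2$ norms at most one, differentiation shows that $\Xi=(I_y\Phi^a)(I_x\Psi^b)$ satisfies

$$\Xi_{xy}=(\Phi^a-\bar\Phi^a)(\Psi^b-\bar\Psi^b)+O(H^{-9/10}),\qquad|\Xi_{xx}|+|\Xi_{yy}|\le CH^{1/10}.\tag{12}$$

This is the device which couples the two slip families.

**Proposition 4.** *Assume A1 and A2. For $\delta>0$ and $\rho$ small enough, almost surely, $1-\lambda_L^*\ge(\kappa-C\delta)/\ell$ for all large $L$.*

*Proof.* Let $\psi=\lambda\psi_0+\chi$ be admissible in (1), and put $\varepsilon=1-\lambda$. We may assume $\varepsilon\le\kappa/\ell$. Set

$$s=\varepsilon+\chi_{xy},\qquad q=\tfrac12(\chi_{yy}-\chi_{xx}),$$

and let $\langle\cdot\rangle$ denote the mean over $\Omega_L$. The strength condition reads $2s\ge s^2+q^2$. Since $\int\chi_{xx}\chi_{yy}=\int\chi_{xy}^2$, we have

$$s\ge q^2/2,\qquad\langle s\rangle=\varepsilon,\qquad\langle|D^2\chi|^2\rangle\le C\varepsilon.\tag{13}$$

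*The mechanism.* Take the field of (7) with $\eta=\delta$. Choose first $h$ and then $r$ so small that

$$h^2n_0T_0\le\delta^2,\qquad n_0r/h\le\delta^2.$$

These parameters stay fixed as $\rho\to0$. In each tile put

$$\nu=m\sum_z\vartheta\Big(\frac{x-x_z}h\Big)\vartheta\Big(\frac{y-y_z}r\Big),\qquad m_0=m-\nu\ge0.$$

By (6), $v=0$ on the support of $\nu$, so $U_x=(1+m_0)v$. For each of the two families we use all the tiles contained in $\Omega_{L-\sqrt L}$. Elsewhere we put $U=\nu=0$. The stream function of the mechanism, apart from a uniform shear, is

$$\phi=H\,I_yU^a-H\,I_xU^b+\frac1{4H}\Big[(I_yv^a)(I_xm_0^b)-(I_ym_0^a)(I_xv^b)\Big].$$

It has compact support in $\Omega_L$ for large $L$. By (12),

$$2+\phi_{yy}-\phi_{xx}=m^a+m^b+o(1),\qquad4H\phi_{xy}=(m_0^a+m_0^b)(v^a-v^b)+e,\tag{14}$$

where the $o(1)$ is uniform as $\rho\to0$. Up to a uniform $o(1)$, the remainder $e$ is a signed sum of

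$$\overline{(U_x)}{}^a,\qquad\bar v^a(m_0^b-\bar m_0^b),\qquad v^a(1-\bar m_0^b),$$

and of the terms obtained by exchanging $a$ and $b$.

From now on $L\to\infty$ is taken first. Means of fields of one family converge almost surely, by the law of large numbers. A window of length $Y$ crosses a number of independent tiles which tends to infinity as $\rho\to0$. By (7), $\bar v$ and $\overline{(U_x)}$ therefore tend to zero in mean square. Up to an error tending to zero in mean square, $1-\bar m_0$ lies between $0$ and $4hT_0$. Indeed $4hT_0$ bounds the probability that a given vertical line of a tile meets the support of $\nu$. Since $\langle v^2\rangle\le4n_0/T_0$, we obtain

$$\langle e^2\rangle^{1/2}\le C\delta+o(1).$$

*Virtual power.* We have $\int\chi_{xy}(\phi_{yy}-\phi_{xx})=2\int q\phi_{xy}$. We insert (14), use $s\ge q^2/2$ on the part $m_0^a+m_0^b$ of the shear, and complete the square in $q$. With (13) this gives

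$$(2+o(1))\varepsilon\ \ge\ \langle s(\nu^a+\nu^b)\rangle-\frac1{2\ell}\big\langle(m_0^a+m_0^b)(v^a-v^b)^2\big\rangle-\frac{C\delta}\ell.\tag{15}$$

Since $m^a=1+H\partial_yU^a$, integration by parts gives

$$\langle m_0^a(v^b)^2\rangle\le\langle m^a(v^b)^2\rangle=\langle(v^b)^2\rangle+o(1).$$

Writing $v^b=\partial_xI_xv^b+\bar v^b$ gives in the same way $\langle m_0^av^av^b\rangle=o(1)$. The second mean in (15) is thus at most $4\,\mathbb E\,\mathcal C(U)/T_0^2+o(1)$.

*Gain at a defect.* The continuous function $\omega=\psi_y+x-\lambda y$ satisfies $\omega_x=s\ge0$ and $\omega_y=\chi_{yy}$. By A2, $D_z$ contains points $P_-$ and $P_+$ between which $x-y$ increases by one. The function $\psi_y$ takes the same value at both, so

$$\omega(P_+)-\omega(P_-)\ge1-C\varepsilon.$$

As $\omega$ is nondecreasing in $x$, this remains true when $P_-$ is moved to the left and $P_+$ to the right. Let $R_z$ be the box $|x-x_z|\le2h\ell$, $|y-y_z|\le2rH$. We move the two points horizontally, then vertically to a common ordinate $y$ in this box, and average over the horizontal displacement. The result is

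$$\int s(x,y)\,\vartheta\Big(\frac{x-x_z}{h\ell}\Big)dx\ \ge\ 1-C\varepsilon-\frac C{h\ell}\int_{R_z}|\chi_{yy}|.$$

Multiply by $m^a(x_z,y)\,\vartheta((y-y_z)/rH)$ and integrate in $y$. The integral of this factor is at least $H$ times the gain at $z$, and at most $HT_0$. The boxes $R_z$ are disjoint and fill a fraction at most $16n_0hr/T_0^2$ of the area. By (13) and the Cauchy–Schwarz inequality, the last term contributes at most

$$CH^{-1}(n_0r\varepsilon/h)^{1/2}\le C\delta/\ell$$

to the mean. Hence

$$\ell\,\langle s\nu^a\rangle\ge T_0^{-2}\,\mathbb E\!\int m\,df_r-C\delta-o(1).$$

The same holds for the second family. Inserting these bounds in (15) and using (7) proves the claim. ∎

## 5 Static bound on a square of polynomial size

Fix a small $\delta>0$ and put $p=x-y$, $t=x+y$. For each $z\in\Pi$ let

$$\mathcal R_z=\{|p-p_z|<(1+\delta)/2,\ \ |t-t_z|<(B+\delta)/2\}.$$

For a square $S$, the notation $jS$ means the concentric square with $j$ times its side.

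**Proposition 5.** *Let $S$ be a square of side $H^{12}$. Outside an event whose probability is smaller than every power of $1/H$, there is $\chi\in C^2(3S)$ with $|\chi|+|\nabla\chi|\le H^5$ such that $\psi=\psi_0+\chi$ satisfies*

$$g(D^2\psi)\le1+\frac{\kappa+C\delta}\ell\ \text{ on }3S,\qquad|D^2\psi|\le H^{-1/2}\ \text{ on }3S\cap\bigcup_z\mathcal R_z .$$

*The constant $C$ does not depend on $\delta$.*

*Proof.* We apply Proposition 3 with $(\ln H)^{13}\le T\le2(\ln H)^{13}$. In this proof $\lesssim$ means inequality up to a power of $\ln H$, and $o(H^{-j})$ means $O(H^{-j-c_0})$ for some fixed $c_0>0$. All exceptional events will have probability smaller than every power of $1/H$.

*Stationary scalar solutions.* To each translate $\xi+Q$ attach the function $W_\xi$ of (8) and its source $F_\xi=(1-\delta)\sum f_z$. Set both to zero if Proposition 3 fails there, or if the translate contains more than $2T^2$ points. The averages

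$$\hat a=T^{-2}\int W_\xi\,d\xi,\qquad\hat F=T^{-2}\int F_\xi\,d\xi$$

are stationary, have range of dependence $O(T)$, and have $C^3$ norms at most $T^C$. By Jensen's inequality,

$$\hat a_x+\Gamma\ge\tfrac12\hat a_y^2+\hat F,\qquad\mathbb E\big[\tfrac12\hat a_y^2+\hat F\big]\le\Theta+r.$$

To gain a small margin, put $\theta=1+10\delta$ and use the scales $\ell'=\ell/\theta$ and $H'=\theta H$. The intensity of the rescaled process is still one, and (12) is unaffected. Define

$$a=\theta\,\hat a(x/\ell',y/H'),\qquad F^a=(\theta/\ell')\,\hat F(x/\ell',y/H'),\qquad\Gamma_1=(\theta^2\Gamma+\delta)/\ell.$$

Then

$$P^a:=a_x+\Gamma_1-\tfrac{\theta^2}8a_y^2-F^a\ \ge\ \delta/\ell.$$

Define $b$, $F^b$ and $P^b$ by exchanging $x$ and $y$. With $P_0=\mathbb EP^a=\mathbb EP^b$ we have

$$\varepsilon_*:=2\Gamma_1-P_0\le(\kappa+C\delta)/\ell.$$

Put $\ell_1=\tau\ell'$ and $H_1=rH'/4$, and let

$$f^a=\sum_{z\in\Pi}\mu_{\ell_1}(x-x_z)\,\mathbf 1_{\{|y-y_z|\le H_1\}},$$

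with $f^b$ defined symmetrically. Outside an exceptional event, the following hold on $4S$ for both families.

1. $F^a\ge(1+3\delta)f^a$. Indeed, by Markov's inequality, the relevant translations $\xi$ at which the construction fails have total measure at most $\delta T^2$. Each $f_z$ then has weight at least $1-6\delta$ in $\hat F$.
2. Every axis-parallel rectangle of size $\ell\times H$ contains at most $T$ points of $\Pi$.
3. $M_ya_x=o(H^{-2})$, $M_ya_y=o(H^{-1})$ and $M_yP^a=P_0+o(H^{-2})$. Each of these averages is a sum of about $H^{1/10}/T$ bounded terms with finite range of dependence. Hoeffding's inequality gives the estimates on a polynomially fine grid, and the derivative bounds extend them to all points.

*Coupling of the two families.* Put

$$\chi^1=I_ya+I_xb+\frac{(I_yP^a)(I_xP^b)}{P_0}-\frac{\theta^2}4(I_ya_y)(I_xb_x).$$

By (12) and property 3,

$$\chi^1_{yy}=a_y+o(H^{-1}),\qquad\chi^1_{xx}=b_x+o(H^{-1}),$$

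$$\chi^1_{xy}=a_x+b_y+\frac{(P^a-P_0)(P^b-P_0)}{P_0}-\frac{\theta^2}4a_yb_x+o(H^{-2}).$$

Substituting the definitions of $P^a$ and $P^b$ in the last line yields

$$\chi^1_{xy}+\varepsilon_*=\frac{\theta^2}8(a_y-b_x)^2+F^a+F^b+\frac{P^aP^b}{P_0}+o(H^{-2}).\tag{16}$$

The margins of the two scalar inequalities thus enter through their product, which is nonnegative.

*Unloading of the defects.* Let $\varphi$ be smooth with values in $[0,1]$, equal to one for $|p|\le(1+\delta)/2$ and to zero for $|p|\ge\frac12+\delta$. Put

$$\varphi_z=\varphi(p-p_z)\,\vartheta\big(2(t-t_z)/H_1\big),\qquad V=1-\prod_z(1-\varphi_z),\qquad\chi^0=I_x^{\ell_1}I_y^{\ell_1}V.$$

Then $0\le V\le\min(1,\sum\varphi_z)$, and $V=1$ on every $\mathcal R_z$. The support of $\varphi_z$ lies within $H_1$ of $z$ in each coordinate. It meets each horizontal or vertical line in length at most $1+2\delta$.

Let $\mathcal V$ be the sum of the indicator functions of these supports. By property 2,

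$$M_x^{\ell_1}V\le M_x^{\ell_1}\mathcal V\le(1+2\delta)f^a+o(H^{-2})\lesssim H^{-2}.$$

As $\chi^0_{xy}=(1-M_x^{\ell_1})(1-M_y^{\ell_1})V$, it follows that

$$\chi^0_{xy}-V\ge-(1+2\delta)(f^a+f^b)+o(H^{-2}),\qquad|\chi^0_{xy}-V|\lesssim H^{-2}.\tag{17}$$

Writing $V_y=-V_x+(V_x+V_y)$, we also find

$$\chi^0_{yy}=-V+\xi^a+M_x^{\ell_1}V-I_x^{\ell_1}\partial_yM_y^{\ell_1}V,\qquad\xi^a:=I_x^{\ell_1}(V_x+V_y).$$

The last two terms in the expression of $\chi^0_{yy}$ are $O(T/\ell_1)$, because the integral of $\mathcal V$ over a horizontal segment of length $2\ell_1$ is $O(T)$.

The derivative along the bar satisfies $|V_x+V_y|\le C\mathcal V/H_1$. The two bounds on the kernel $k_{\ell_1}$ therefore give

$$|\xi^a|\le CT/H_1,\qquad|\xi^a|\le C(\ell_1/H_1)\,M_x^{\ell_1}\mathcal V.$$

We multiply them and use $\ell_1/H_1^2\le C\tau/r^2=CT^{-2}$. This gives

$$(\xi^a)^2\le Cf^a/T+o(H^{-2}).\tag{18}$$

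The same formulas hold for $\chi^0_{xx}$, with a function $\xi^b$.

*The strength condition.* Let $\chi=\chi^0+\chi^1$. The bounds on $\chi$ and $\nabla\chi$ are immediate. Put $s=\chi_{xy}-V$, so that $|s|\lesssim H^{-2}$. Then

$$-\psi_{xy}=1-V-s,$$

$$\psi_{yy}=1-V+a_y+\xi^a+o(H^{-1}),\qquad\psi_{xx}=1-V+b_x+\xi^b+o(H^{-1}).$$

Where $V=1$ this gives $|D^2\psi|\lesssim H^{-1}$, as required.

For $q=(\psi_{yy}-\psi_{xx})/2$, Young's inequality, (16)–(18) and property 1 give

$$\frac{q^2}2\le\frac{\theta^2}8(a_y-b_x)^2+\frac C{\delta T}(f^a+f^b)+o(H^{-2})\le s+\varepsilon_*+o(H^{-2}).$$

Since $0\le V\le1$ and $s$ is small,

$$g(D^2\psi)^2=(1-V-s)^2+q^2\le(1-s)^2+q^2\le1+2\varepsilon_*+o(H^{-2}).$$

This completes the proof. ∎

## 6 Elimination of the exceptional squares

At fixed $\rho$, a large bar contains squares on which Proposition 5 fails. The load has to be led around them.

We first replace the condition on the defects by a convex inequality. On a connected component $\mathcal O$ of $\bigcup\mathcal R_z$ formed of $n(\mathcal O)$ rectangles, put

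$$\mathcal N(D^2\psi)=C_1\,n(\mathcal O)^2\,|D^2\psi|,$$

where $|\cdot|$ is the Frobenius norm and $C_1=C_1(\delta,B)\ge1$ is fixed below. Elsewhere put $\mathcal N=g$. At every point $\mathcal N$ is a seminorm which dominates $g$.

Counting spanning trees shows that the probability that a component with at least $n$ rectangles meets a given unit square is at most $(C\rho)^n$.

**Proposition 6.** *Assume A1 and A2. For $\delta>0$ and $\rho$ small enough, almost surely, $1-\lambda_L^*\le(\kappa+C\delta)/\ell$ for all large $L$.*

*Proof.* Put $L_0=H^{12}$ and $L_{k+1}=L_k^3$. Let $\varepsilon_0=(\kappa+C\delta)/\ell$ be the number in Proposition 5, and let $\varepsilon_{k+1}=\varepsilon_k+L_k^{-1/4}$. The limit $\varepsilon_\infty$ is at most $\varepsilon_0+2H^{-3}$.

A square $S$ of the grid of side $L_k$ is called good if:

(i) every component meeting $3S$ has at most $L_k^{1/30}$ rectangles;

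(ii) there is $\chi_S\in C^2(3S)$ with

$$|\chi_S|\le L_k^{3/2},\qquad|\nabla\chi_S|\le L_k^{1/2},\qquad\mathcal N\big(D^2(\psi_0+\chi_S)\big)\le1+\varepsilon_k .$$

This event depends only on $\Pi\cap5S$. We claim that a square of level $k$ is bad with probability at most $L_k^{-30}$.

For $k=0$ this follows from Proposition 5. Indeed, outside a negligible event, the components concerned have at most $H^{1/10}$ rectangles, so $\mathcal N\le1$ on them.

Let $S'$ be a square of level $k+1$ satisfying (i). Consider the squares $S$ of level $k$ for which $3S$ meets $3S'$. Suppose that no four bad ones among them have disjoint enlargements $5S$. The bad squares are then contained in three squares of side $CL_k$.

Choose a smooth function $V(p)$ with values in $[0,1]$ which equals one on $3S$ for every bad $S$, and satisfies

$$\int V\,dp\le CL_k,\qquad|V'|\le C/L_k,\qquad|V''|\le C/L_k^2.$$

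Let $\chi_V(p)$ solve $\chi_V''=-V$, with zero value and derivative at the centre of $S'$. Let $\zeta_S$ be a smooth partition of unity at scale $L_k$, subordinate to the squares $3S$. Define

$$\chi_{S'}=\chi_V+(1-V)\sum_{S\text{ good}}\zeta_S\chi_S.$$

Since $D^2(\psi_0+\chi_V)=(1-V)D^2\psi_0$,

$$D^2(\psi_0+\chi_{S'})=(1-V)\sum_{S\text{ good}}\zeta_S\,D^2(\psi_0+\chi_S)+O(L_k^{-1/2}).\tag{19}$$

By (i) for $S'$, the seminorm $\mathcal N$ of the error is $O(L_k^{1/5-1/2})$, which is at most $L_k^{-1/4}$. Moreover $|\nabla\chi_{S'}|\le CL_k$ and $|\chi_{S'}|\le CL_k^4$. Hence $S'$ is good.

By independence, $S'$ is therefore bad with probability at most

$$(CL_k^4L_k^{-30})^4+CL_{k+1}^2\exp(-L_k^{1/10})\le L_{k+1}^{-30}.$$

This proves the claim.

Given $L$, choose $k$ with $L_k^3\le L<L_k^9$. By the Borel–Cantelli lemma, almost surely, for all large $L$ every square of level $k$ meeting $\Omega_L$ is good. Put

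$$\psi=\psi_0+\sum_{3S\subset\Omega_L}\zeta_S\chi_S.$$

Then $\psi-\psi_0\in H_0^2(\Omega_L)$. The computation (19) gives $g(D^2\psi)\le1+\varepsilon_\infty$ throughout $\Omega_L$. By A1 and (i), the partition of unity is complete on every component $\mathcal O$ containing a defect of the bar. On such a component,

$$|D^2\psi|\le\frac2{C_1\,n(\mathcal O)^2}.$$

Any two points of $\mathcal O$ are joined inside $\mathcal O$ by a path of length $O(n(\mathcal O))$. Hence there is an affine function $l$ with

$$|\psi-l|+|\nabla(\psi-l)|\le C(B)/C_1\quad\text{on }\mathcal O.$$

Take $\zeta\in C_c^\infty(\mathcal O)$ equal to one near the defects, with derivatives bounded in terms of $\delta$, and replace $\psi$ by $\psi-\zeta(\psi-l)$. The new function is affine near the defects. Its Hessian on $\mathcal O$ has norm at most $C(\delta,B)/C_1$. We fix $C_1$ so that this is at most one.

After this has been done on every such component, $\psi/(1+\varepsilon_\infty)$ is admissible in (1). Thus $\lambda_L^*\ge1-\varepsilon_\infty$. ∎

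Propositions 4 and 6 prove (2).

## 7 Comparison with a single slip line

**Proposition 7.** *We have $1.15<\gamma<\kappa$.*

*Proof.* For the first inequality we use a greedy path, as in Willot (2015). From the current point, go to the first point of $Z$ for which the increments satisfy $\Delta x>0$ and $(\Delta y)^2\le\frac32\Delta x$. The steps are independent and symmetric in $y$. Their mean action is $1/4$, and their mean horizontal length is

$$(3/8)^{1/3}\int_0^\infty t^{2/3}e^{-t}\,dt<0.652.$$

The return to the axis costs $o(T)$. Hence $\gamma\ge0.75/0.652>1.15$.

For the second inequality we bound from below the two numbers $\Gamma$ and $\Theta$ of Proposition 3.

An area-preserving change of scales shows that giving each point the reward $1-\delta$ in (5) replaces $\gamma$ by $(1-\delta)^{4/3}\gamma$. Along the horizontal midline of $Q^\circ$, concatenate independent nearly optimal paths for this reward, of fixed length and bounded action. Extend the resulting path horizontally to $\partial Q$. Over an interval of length $\tau$ it moves vertically by $O(\tau^{1/2})$, which is less than $r/4$ for large $T$. It therefore collects the whole of $f_z$ at each point it visits.

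We integrate (8) along this path, using $\frac12W_y^2+y'W_y\ge-\frac12y'^2$. This gives $(1-\delta)n(y)-A(y)\le\Gamma T$. By the law of large numbers,

$$\Gamma\ge\gamma-C\delta.$$

Next we integrate (8) against $m=1+U_y$, for an admissible $U$. Since $\int W_xU_y=\int W_yU_x$,

$$(1-\delta)\int m\sum_{z\in Z\cap Q^\circ}f_z\le\Gamma T^2+T\sqrt{2\Theta}\,\|U_x\|_{L^2}.\tag{20}$$

Fill $Q^\circ$ with boxes of width $1/N$ and height $N$. With probability tending to one, a fixed positive proportion of them contain a point $z$ in the concentric box of half the size. In each of these, choose $U$ supported in the box which gathers a mass at least $N/2$ within $r/4$ of $y_z$, for $|x-x_z|\le1/(8N)$. This can be done with $|U_x|\le CN^2$, uniformly in $r$. Inequality (20) becomes

$$N/C\le\Gamma+CN^2\sqrt\Theta.$$

As $\Gamma\le\kappa+1$, a sufficiently large fixed $N$ gives $\Theta\ge c_1>0$, with $c_1$ independent of $\delta$. Therefore

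$$\kappa+\delta\ge\Gamma+\Theta\ge\gamma+c_1-C\delta,$$

and we let $\delta\to0$. ∎

Together with Proposition 1, this completes the proof of the theorem.

## 8 Conclusions

Under A1 and A2, the tensile strength of a large von Mises bar in plane strain is

$$2c\,\big[1-(\kappa+o(1))(\rho w^2)^{2/3}\big]\qquad\text{as }\rho w^2\to0.$$

Only the transverse width of the defects enters at this order. A cut and a void of the same width have the same effect, so the porosity alone does not determine the loss. For circular voids of porosity $f$, the relative loss is $(\kappa+o(1))(4f/\pi)^{2/3}$.

The constant $\kappa$ is the limit of the sums $\Gamma+\Theta$ of Proposition 3. The first term is the loss along the slip lines of one family. The second is the strength consumed on these lines by the stress fluctuations which the other family requires. A model with a single slip line omits the second term, which is bounded away from zero.

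The constant is characterized by (4), but no closed form for it has been obtained. The proof relies on uniaxial loading, since it unloads the defects by strips parallel to the axis of the bar. Other loading directions are not covered.

## References

Andersen, K.D.; Christiansen, E.; Overton, M.L. 1998: Computing limit loads by minimizing a sum of norms. *SIAM J. Sci. Comput.* **19**, 1046–1062

Armstrong, S.N.; Smart, C.K. 2016: Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.* **49**, 423–481

Bakhtin, Y.; Cator, E.; Khanin, K. 2014: Space-time stationary solutions for the Burgers equation. *J. Amer. Math. Soc.* **27**, 193–238

Basdevant, A.-L.; Gouéré, J.-B.; Théret, M. 2024: First-order behavior of the time constant in non-isotropic continuous first-passage percolation. Preprint

Benamou, J.-D.; Brenier, Y. 2000: A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* **84**, 375–393

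Boucheron, S.; Lugosi, G.; Massart, P. 2013: *Concentration inequalities*. Oxford: Oxford University Press

Dal Maso, G.; Modica, L. 1986: Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.* **368**, 28–42

Gurson, A.L. 1977: Continuum theory of ductile rupture by void nucleation and growth: Part I. *J. Eng. Mater. Technol.* **99**, 2–15

Idiart, M.I.; Willot, F.; Pellegrini, Y.-P.; Ponte Castañeda, P. 2009: Infinite-contrast periodic composites with strongly nonlinear behavior: effective-medium theory versus full-field simulations. *Int. J. Solids Struct.* **46**, 3365–3382

Kosygina, E.; Rezakhanlou, F.; Varadhan, S.R.S. 2006: Stochastic homogenization of Hamilton–Jacobi–Bellman equations. *Comm. Pure Appl. Math.* **59**, 1489–1521

Pastor, J.; Ponte Castañeda, P. 2002: Yield criteria for porous media in plane strain: second-order estimates versus numerical results. *C. R. Mécanique* **330**, 741–747

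Ponte Castañeda, P. 2002: Second-order homogenization estimates for nonlinear composites incorporating field fluctuations: II. Applications. *J. Mech. Phys. Solids* **50**, 759–782

Roux, S.; François, D. 1991: A simple model for ductile fracture of porous materials. *Scripta Metall. Mater.* **25**, 1087–1092

Turgeman, S.; Guessab, B. 2001: Elimination of inequality constraints in convex optimization and application to yield design. *Struct. Multidisc. Optim.* **21**, 322–326

Willot, F. 2015: The power laws of geodesics in some random sets with dilute concentration of inclusions. *Lecture Notes in Comput. Sci.* **9082**, 535–546
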